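# The Scenario Complexity of Robust Semidefinite Optimization Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** The principle "primal worst equals dual best" asserts that one scenario already has the optimal value of the robust counterpart. It fails for matrix inequalities, and we study how many scenarios are needed instead. Consider a convex problem with $n\le\infty$ variables and a matrix inequality of order $m$, affine in $k$ parameters that range over a compact convex set $U=-U$. We prove that, for $0<\varepsilon\le1$, at most
$$18\min\{n,\ mk/\varepsilon,\ m^2k\}$$
scenarios from $(1+\varepsilon)U$ define a problem whose value is at least the robust value. No constraint qualification or closedness condition is required. The bound is optimal up to a constant factor when $\varepsilon\le1/5000$, $\min\{m,k\}\ge256\ln(mk)$, and $\min\{m,1/\varepsilon\}$ is at most a fixed power of $k$. Without the last condition, it is optimal up to a factor $O(\log^3(1/\varepsilon))$.

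**Keywords** Robust semidefinite optimization · worst-value duality · optimistic dual · Helly-type theorems · spectral sparsification

**AMS subject classification** 90C22, 90C17, 90C46, 52A35

## 1 Introduction

A robust counterpart imposes its constraints in every conceivable scenario. Robust duality explains when a single scenario is responsible for its optimal value. Dinh, Goberna, López and Volle [1] characterized this phenomenon, in arbitrary locally convex decision spaces, by the closedness and convexity of certain moment cones. They singled out the convexity of the robust moment cone as a question of particular interest, and established it for scalar constraints that are concave in independent parameters.

For a semidefinite constraint, that cone need not be convex even if all the data are affine. The question then becomes quantitative: how many scenarios must be combined to recover the robust value? The theorems of Helly and Carathéodory give the orders $n$ and $m^2k$, where $n$ is the number of variables, $m$ the order of the matrices and $k$ the number of uncertain parameters.

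This paper shows that there is a third regime. If a symmetric uncertainty set may be enlarged by the factor $1+\varepsilon$, then $O(mk/\varepsilon)$ scenarios suffice. This holds in every decision space, with no qualification condition. We also construct problems that need a constant fraction of the smallest of the three bounds, in the parameter range stated in the abstract. When $m$ and $k$ are comparable, these problems can be taken with a standard budgeted uncertainty set.

Finally, we give versions of the upper bound for families of constraints and, under Slater and boundedness assumptions, for polynomial uncertainty.

## 2 Background

Let $X$ be a real linear space, $f:X\to\mathbb R\cup\{+\infty\}$ a convex function, and $\mathbb S^m$ the space of real symmetric matrices of order $m$. Let
$$G(x,u)=G_0(x)+\sum_{i=1}^k u^iG_i(x)\in\mathbb S^m,\qquad x\in X,\ u\in\mathbb R^k.$$
With each set $S\subset\mathbb R^k$ of scenarios we associate the problem
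$$(P_S)\qquad \inf_{x\in X}\{f(x)\quad\text{s.t. } G(x,u)\succeq0,\ \forall u\in S\}.$$
For a non-empty compact uncertainty set $U$, the problem $(P_U)$ is the *robust counterpart*. We always assume that $G(\cdot,u)$ is concave for the semidefinite order at every $u$ in the set from which scenarios are taken. This is automatic when the $G_i$ are affine.

In the terminology of [1], *worst-value robust strong duality* means that $\inf(P_U)=\inf(P_{\{u\}})$ for some $u\in U$.

*Example 2.1* Let $U=[-1,1]$, and minimize $x_2$ subject to
$$\begin{pmatrix}x_2&x_1-u\\x_1-u&x_2\end{pmatrix}\succeq0 .$$
The robust value is $1$, whereas every single scenario $u\in\mathbb R$ has value $0$.

A matrix inequality can be rewritten as infinitely many scalar ones, as in [1, Section 2]. However, giving each scalar inequality its own parameter puts no bound on the number of scenarios. We count them and, as is customary for robust conic problems [2], measure accuracy by an enlargement of $U$.

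**Definition 2.1** Let $n\in\mathbb N\cup\{\infty\}$, $m,k\in\mathbb N$ and $\varepsilon>0$. The *scenario complexity* $N(n,m,k,\varepsilon)$ is the least $N$ with the following property. For every problem as above with $\dim X\le n$, and every compact convex $U=-U\subset\mathbb R^k$, there is $S\subset(1+\varepsilon)U$ such that $|S|\le N$ and
$$\inf(P_U)\le\inf(P_S)\le\inf(P_{(1+\varepsilon)U}).\tag{1}$$

The second inequality in (1) is trivial. Adding an identity block or unused coordinates shows that $N$ is non-decreasing in $m$ and $k$.

The one-scenario principle is due to Beck and Ben-Tal [3], and was developed in [1,4,5]. For conic constraints it is again characterized by the closed convexity of a moment cone [6]. Table 1 compares the classical bounds with ours. There, "CQ" indicates that a qualification or compactness condition is used.

**Table 1**

| Method | Constraint | Number of scenarios | Taken from | CQ |
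|---|---|---|---|---|
| Robust duality [1,3–5] | scalar | $1$ | $U$ | yes |
| Helly's theorem [7,8] | convex | $n+1$ | $U$ | yes |
| Carathéodory's theorem | semidefinite | $(k+1)m(m+1)/2$ | $U$ | yes |
| Approximation by polytopes [9] | semidefinite | exponential in $k$ | $(1+\varepsilon)U$ | no |
| Theorem 4.2 | semidefinite | $18\min\{n,mk/\varepsilon,m^2k\}$ | $(1+\varepsilon)U$ | no |

Related questions are scenario reduction for uncertain linear costs [10] and margin-based bounds for randomly sampled constraints [11]. The latter control a probability of violation rather than the robust value.

Our upper bound uses the sparsification theorem of Batson, Spielman and Srivastava [12], which is also a tool in [9]. On its own, that theorem has a cost of order $\varepsilon^{-2}$. We correct the sparsified multiplier so that its first-order error vanishes. An analogous gain is known in least-squares regression [13]. The qualification condition is removed by facial reduction, in the sense of Borwein and Wolkowicz [14].

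Section 3 collects the tools. Section 4 proves the upper bound, and Section 5 the lower bound. Section 6 treats several constraints and non-convex uncertainty sets.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\langle Y,A\rangle=\operatorname{tr}(YA)$, and $A[\xi]=\xi^\top A\xi$. A *pencil* of order $m$ is an affine map $A:\mathbb R^k\to\mathbb S^m$. We denote by $K_S$ the convex cone of the pencils that are positive semidefinite at every point of $S$.

A *multiplier on $U$* is a functional on pencils given by a finite sum
$$\Lambda(A)=\sum_j\langle Y_j,A(u_j)\rangle,\qquad u_j\in U,\quad Y_j\succeq0 .$$
Its *mass* is the matrix $Z=\sum_jY_j$. By allowing repeated points, we can always take $Y_j=\psi_j\psi_j^\top$. The vectors $\psi_j$ then lie in the range of $Z$.

**Lemma 3.1** *If $U$ is compact, every linear functional that is non-negative on $K_U$ is a multiplier on $U$.*

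*Proof* The functionals $A\mapsto A(u)[\psi]$, with $u\in U$ and $|\psi|=1$, form a compact set. They all equal $1$ at the constant pencil $I$, so the convex cone that they generate is closed. Its dual cone is $K_U$, and the bipolar theorem applies. □

**Lemma 3.2** ([12, Theorem 3.1], rescaled) *Let $z_j\in\mathbb R^\nu$ be finitely many vectors with $\sum_jz_jz_j^\top=I$, and let $d\ge2$ be an integer. There are weights $w_j\ge0$, at most $d\nu$ of them non-zero, such that*
$$\tau^{-1}I\preceq\sum_jw_jz_jz_j^\top\preceq\tau I,\qquad \tau=\frac{\sqrt d+1}{\sqrt d-1}.$$

The next two facts serve the lower bound.

**Lemma 3.3** *If $b\le e^{s/16}$, then $\mathbb R^s$ contains $b$ unit vectors whose pairwise inner products have modulus at most $1/2$.*

*Proof* Take independent uniform points of $\{\pm s^{-1/2}\}^s$. By Hoeffding's inequality, the probability of failure is at most $b(b-1)e^{-s/8}<1$. □

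**Lemma 3.4** *Let a matrix $M$ and vectors $e,e'$ satisfy $\|M\|\le3D$ and $|M^\top e|,|Me'|\le2\sqrt D$. Then, for every scalar $r$ and all vectors $h,h'$,*
$$(re+h)^\top M(re'+h')\le\big(e^\top Me'+\tfrac18\big)r^2+18D\big(|h|^2+|h'|^2\big).$$

*Proof* Expand the left-hand side. Use $2\sqrt D|r||h|\le r^2/16+16D|h|^2$, the same inequality for $h'$, and $3D|h||h'|\le\frac32D(|h|^2+|h'|^2)$. □

Here $\|M\|$ is the operator norm. Recall that it is at most the largest absolute row or column sum of $M$.

## 4 The Main Results

The first step represents a multiplier exactly on few points, at the price of a small negative part.

**Proposition 4.1** *Let $\Lambda$ be a multiplier on a set $U\subset\mathbb R^k$, with mass $Z$ of rank $r$, and let $d\ge2$ be an integer. There are at most $d(k+1)r$ points $u_j\in U$, and matrices $Y_j^\pm\succeq0$, such that for every pencil $A$,*
$$\Lambda(A)=\sum_j\langle Y_j^+-Y_j^-,A(u_j)\rangle,\qquad\text{and}\qquad \sum_jY_j^-\preceq\frac{Z}{d-1}.\tag{2}$$

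*Proof* Assume $r\ge1$. Write $\Lambda(A)=\sum_jA(u_j)[\psi_j]$ and $A(u)=\sum_{i=0}^ku^iA_i$, with the convention $u^0=1$. Then
$$\Lambda(A)=\sum_{i=0}^k\langle Z_i,A_i\rangle,\qquad Z_i:=\sum_ju_j^i\psi_j\psi_j^\top,\qquad Z_0=Z.$$
The vectors $(u_j^0\psi_j,\dots,u_j^k\psi_j)$ span a space of dimension $\nu\le(k+1)r$. A linear change of coordinates on this space gives vectors $z_j\in\mathbb R^\nu$ and matrices $B_0,\dots,B_k$ with
$$\sum_jz_jz_j^\top=I,\qquad B_iz_j=u_j^i\psi_j .$$
In particular, $Z_i=B_0B_i^\top$.

Take the weights of Lemma 3.2, and put
$$H:=\sum_jw_jz_jz_j^\top,\qquad \varphi_j:=B_0H^{-1}z_j,\qquad Y_j^\pm:=\frac{w_j}{4}(\varphi_j\pm\psi_j)(\varphi_j\pm\psi_j)^\top .$$
For $i=0,\dots,k$, we have
$$\sum_jw_ju_j^i\varphi_j\psi_j^\top=B_0H^{-1}HB_i^\top=Z_i .$$
Since $Z_i$ is symmetric, taking symmetric parts gives $Z_i=\sum_ju_j^i(Y_j^+-Y_j^-)$. This is the identity in (2).

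Moreover, $\varphi_j-\psi_j=B_0(H^{-1}-I)z_j$, whence
$$\sum_jY_j^-=\tfrac14B_0(H+H^{-1}-2I)B_0^\top\preceq\frac{\tau+\tau^{-1}-2}{4}\,Z=\frac{Z}{d-1}.$$
Only the indices with $w_j\ne0$ contribute. □

In the rest of this section, $U$ need not be symmetric. We assume that
$$U\text{ is compact and convex, and } -U\subset\sigma U\text{ for some }\sigma\ge1.\tag{3}$$
Given $\varepsilon>0$, we set
$$d:=2+\Big\lfloor\frac{1+\sigma}{\varepsilon}\Big\rfloor,\qquad \omega:=\min\Big\{2d,\frac{m+1}{2}\Big\},\qquad N_0:=(k+1)(1+\omega m).\tag{4}$$

**Proposition 4.2** *Assume (3). Let $\Lambda$ be a multiplier on $U$, acting on pencils of order at most $m$, with mass $Z$ of rank $r$. There are a set $S\subset(1+\varepsilon)U$ with $|S|\le(k+1)\omega r$, matrices $Y_s\succeq0$, a number $\delta>0$, and a matrix $W\succeq\delta Z$ such that*
$$\Lambda(A)=\langle W,A(0)\rangle+\sum_{s\in S}\langle Y_s,A(s)\rangle\quad\text{for every pencil }A.\tag{5}$$

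*Proof* If $\omega=2d$, take the representation (2) from Proposition 4.1. Otherwise, observe that the functionals $A\mapsto A(u_j)[\psi_j]$ lie in a space of dimension $(k+1)r(r+1)/2\le(k+1)\omega r$. Carathéodory's theorem then gives (2) with at most that many terms and with all $Y_j^-=0$.

Let $\rho=1+\varepsilon$. Place the weight $Y_j^+/\rho$ at the point $\rho u_j$, and the weight $\sigma Y_j^-/\rho$ at the point $-\rho u_j/\sigma$. All these points belong to $\rho U$, and at most $(k+1)\omega r$ of the weights are non-zero. Put
$$W:=Z-\rho^{-1}\sum_j(Y_j^++\sigma Y_j^-).$$
Then (5) holds for constant pencils and for linear pencils, hence for all pencils. Finally, $\sum_j(Y_j^+-Y_j^-)=Z$ implies
$$\rho W=\varepsilon Z-(1+\sigma)\sum_jY_j^-\succeq\Big(\varepsilon-\frac{1+\sigma}{d-1}\Big)Z,$$
and the last coefficient is positive by (4). □

The number of points in Proposition 4.2 is proportional to the rank of the mass. This is what makes a qualification condition unnecessary.

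**Theorem 4.1 (A Helly-type theorem for pencils)** *Assume (3), and let $\mathcal C$ be any convex set of pencils of order $m$ with $\mathcal C\cap K_U=\emptyset$. Then $\mathcal C\cap K_S=\emptyset$ for some $S\subset(1+\varepsilon)U$ with $|S|\le N_0$.*

*Proof* By restricting the pencils to the span of $U$, we may assume that $U$ spans $\mathbb R^k$. Then $0$ is an interior point of $U$, by (3). Let $S_0\subset U$ consist of the $k+1$ vertices of a simplex with $0$ in its interior.

If $A\in K_{S_0}$, then $A(0)$ is a combination, with positive coefficients, of the positive semidefinite matrices $A(s)$, $s\in S_0$. Since $S_0$ affinely spans $\mathbb R^k$, it follows that
$$A(0)\succeq0\quad\text{and}\quad \ker A(0)\subset\ker A(u),\ \forall u\in\mathbb R^k.\tag{6}$$

We prove the following claim by induction on $m'\le m$.

*If $\mathcal D\subset K_{S_0}$ is a convex set of pencils of order $m'$ that misses $K_U$, then $\mathcal D$ misses $K_{S'}$ for some $S'\subset(1+\varepsilon)U$ with $|S'|\le(k+1)\omega m'$.*

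The claim is trivial for $\mathcal D=\emptyset$, which is the only possibility when $m'=0$. Otherwise, we separate $\mathcal D$ from $K_U$ in the finite-dimensional space of pencils. By Lemma 3.1, we obtain a non-zero multiplier $\Lambda$ on $U$ with $\Lambda\le0$ on $\mathcal D$. Its mass $Z$ has rank $r\ge1$.

Let $S_1$ be the set given by Proposition 4.2. For $A\in\mathcal D\cap K_{S_1}$, relations (5) and (6) yield
$$0\ge\Lambda(A)\ge\delta\langle Z,A(0)\rangle\ge0 .$$
Thus $A(0)$ vanishes on the range of $Z$, and so does every $A(u)$, by (6). Hence $\mathcal D\cap K_{S_1}$ is a convex set of pencils supported on $\ker Z$, a space of dimension $m'-r$. The induction hypothesis supplies at most $(k+1)\omega(m'-r)$ further points. Together with $S_1$, they prove the claim.

It remains to apply the claim to $\mathcal D=\mathcal C\cap K_{S_0}$ and to take $S=S_0\cup S'$. □

**Theorem 4.2 (Robust duality with few scenarios)** *Assume (3). There is $S\subset(1+\varepsilon)U$ satisfying (1), with*
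$$|S|\le\min\{1+\dim X,\ N_0\}.$$
*In particular, for $0<\varepsilon\le1$,*
$$N(n,m,k,\varepsilon)\le18\min\{n,\ mk/\varepsilon,\ m^2k\}.\tag{7}$$

*Proof* Let $v=\inf(P_U)\in[-\infty,+\infty]$, and define
$$\mathcal C:=\{A:\ G(x,\cdot)-A\in K_{(1+\varepsilon)U}\text{ for some }x\text{ with }f(x)<v\}.$$
This set is convex, because $f$ is convex and each $G(\cdot,u)$ is concave. It misses $K_U$, since otherwise some $x$ with $f(x)<v$ would be feasible for $(P_U)$.

Let $S$ be given by Theorem 4.1. If $f(x)<v$, then $G(x,\cdot)\in\mathcal C$, so $x$ is infeasible for $(P_S)$. This proves (1).

The finitely many convex sets $\{x:f(x)<v,\ G(x,s)\succeq0\}$, $s\in S$, have empty intersection. By Helly's theorem, at most $1+\dim X$ of them are needed.

For $\sigma=1$ and $\varepsilon\le1$, we have $2d\le8/\varepsilon$. Therefore $N_0\le\min\{18mk/\varepsilon,\,4m^2k\}$, and (7) follows. □

Applying the theorem to $U/(1+\varepsilon)$ gives an equivalent form. It uses only scenarios from $U$, and their value lies between the robust values for $U/(1+\varepsilon)$ and for $U$.

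## 5 Optimality of the Bound

### 5.1 A Criterion for Lower Bounds

We look for problems in which robustness bounds every variable, but each scenario can bound only one of them. Below, $1_L$ denotes the $0$–$1$ indicator of a set $L$.

**Proposition 5.1** *Let $V\subset\mathbb R^k$ and $J$ be finite sets, $U=\operatorname{conv}V$, and $\iota:V\to J\cup\{*\}$ a map. Let $Q$ and $E_j$, $j\in J$, be pencils with $E_j(0)=0$. Let $0\preceq R\preceq I$ and $\ell,D\ge1$. Assume that:*

*(a) $Q(0)\preceq5I$, $Q\in K_V$, and $Q(v)+Q(v')\succeq(18\ell^2)^{-1}I$ for all distinct $v,v'\in V$;*

*(b) for all $L\subset J$ and $v\in V$,*
$$\sum_{j\in L}E_j(v)\preceq\big(1_L(\iota(v))+\tfrac18\big)R+18\ell D\,Q(v);$$

*(c) for each $j\in J$, there are $u_j\in V$ and a vector $\psi_j$ such that $|\psi_j|^2\le4\ell$, $R[\psi_j]=1$, $Q(u_j)[\psi_j]=0$, and $E_i(u_j)[\psi_j]=1_{\{j\}}(i)$ for all $i\in J$.*

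*Suppose that $5000\ell^3D\varepsilon\le1$ and $n\le|J|$. Then there is a problem with $n$ variables, affine data and a robust Slater point, for which every $S\subset(1+\varepsilon)U$ satisfying (1) has at least $5n/8$ elements.*

*Proof* Choose $J_0\subset J$ with $|J_0|=n$, and let $\eta=1/(16\ell)$. On $X=\mathbb R^{J_0}$, define
$$f(x)=-\sum_{j\in J_0}x_j,\qquad G(x,u)=54\ell^2D\,Q(u)+\tfrac18R+\eta I-\sum_{j\in J_0}x_jE_j(u).$$
The origin is a Slater point. If $x$ is feasible for $(P_U)$, then $G(x,u_j)[\psi_j]\ge0$ and (c) give $x_j\le\frac18+\frac14$. Hence
$$\inf(P_U)\ge-3n/8.\tag{8}$$

Let $S\subset(1+\varepsilon)U$ be finite. Write each $s\in S$ as $(1+\varepsilon)u$, where $u=\sum_{v\in V}\theta_vv$ is a convex combination. Choose a point $v(s)$ carrying the largest weight $\theta^*$. Put
$$L:=J_0\setminus\{\iota(v(s)):s\in S\},\qquad A:=G(1_L,\cdot).$$
We show that $A(s)\succeq0$ for each $s\in S$.

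By (b), for every $v\in V$,
$$A(v)\succeq36\ell^2Q(v)-1_L(\iota(v))I+\eta I .$$
By (a),
$$\sum_v\theta_vQ(v)=\frac12\sum_{v,v'}\theta_v\theta_{v'}\big(Q(v)+Q(v')\big)\succeq\frac{1-\sum_v\theta_v^2}{36\ell^2}I\succeq\frac{1-\theta^*}{36\ell^2}I .$$
On the other hand, $\sum_v\theta_v1_L(\iota(v))\le1-\theta^*$, because $\iota(v(s))\notin L$. Averaging gives $A(u)\succeq\eta I$. Since $A(0)\preceq(271\ell^2D+\eta)I$, we obtain
$$A(s)=(1+\varepsilon)A(u)-\varepsilon A(0)\succeq(\eta-271\ell^2D\varepsilon)I\succeq0 .$$
Thus $1_L$ is feasible for $(P_S)$, and $\inf(P_S)\le|S|-n$. Comparison with (8) completes the proof. □

### 5.2 Budgeted Uncertainty

The simplest application concerns the uncertainty set of Bertsimas and Sim [15].

**Proposition 5.2** *Let $p\ge1$, $k=3p$, $m=3p+1$, $0<\varepsilon\le1/5000$, and*
$$U=\{u\in\mathbb R^k:\|u\|_\infty\le1,\ \|u\|_1\le3\}.$$
*Put $D=\min\{p,\lfloor1/(5000\varepsilon)\rfloor\}$. For some problem of order $m$ with affine data, (1) requires at least $\frac58p^2D$ scenarios.*

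*Proof* The set $V$ of vertices of $U$ consists of the vectors with three entries $\pm1$ and all others zero. Split each vector of $\mathbb R^{3p}$ into three blocks indexed by $\mathbb Z_p$, marked with superscripts $(1),(2),(3)$. Let
$$J:=\{(\alpha,\beta,\gamma)\in\mathbb Z_p^3:\ \beta-\alpha\in\{1,\dots,D\}\},\qquad u_j:=(e_\alpha,e_\beta,e_\gamma).$$
Set $\iota(v)=j$ if $v$ has the same support as $u_j$, and $\iota(v)=*$ if there is no such $j$. For $\xi=(r,z)\in\mathbb R\times\mathbb R^{3p}$, define
$$Q(u)[\xi]=|z|^2-2r\,u^\top z+3r^2,\qquad R[\xi]=r^2,\qquad E_j(u)[\xi]=z^{(1)}_\alpha z^{(2)}_\beta u^{(3)}_\gamma .$$
Then $Q(v)[\xi]=|z-rv|^2$ for $v\in V$. We check the assumptions of Proposition 5.1 with $\ell=1$.

(a) Let $v\ne v'$ and $\Sigma=(Q(v)+Q(v'))[\xi]$. Since $|v-v'|^2\ge2$, we have $r^2\le\Sigma$. Also $|z|^2\le6r^2+2\Sigma$, so $|\xi|^2\le9\Sigma$. The other requirements are clear.

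(b) We have $\sum_{j\in L}E_j(v)[\xi]=z^{(1)\top}Mz^{(2)}$, where $M$ has at most $D$ non-zero entries in each row and column. Each entry has modulus at most $\|v^{(3)}\|_1$. Hence $\|M\|\le3D$ and
$$|M^\top v^{(1)}|\le\|v^{(1)}\|_1\|v^{(3)}\|_1\sqrt D\le2\sqrt D .$$
Likewise $|Mv^{(2)}|\le2\sqrt D$. Moreover, $v^{(1)\top}Mv^{(2)}\le1_L(\iota(v))$, so Lemma 3.4 gives (b).

(c) Take $\psi_j=(1,u_j)$.

The conclusion follows with $n=|J|=p^2D$. □

### 5.3 Unequal Dimensions

When $m$ and $k$ are far apart, one coordinate per index is too expensive. We encode the indices by tensor products and by the vectors of Lemma 3.3.

**Proposition 5.3** *Let $q_1,\dots,q_\ell\ge2$ and $\kappa,b,D\ge1$ be integers, and put $p=q_1\cdots q_\ell$. Assume that*
$$D\le p,\quad \kappa\le e^{p/16},\quad b\le e^{\kappa/16},\quad 5pb\le m,\quad 2\kappa+2\sum_iq_i\le k,\tag{9}$$
*and that $5000\ell^3D\varepsilon\le1$. Then $N(n,m,k,\varepsilon)\ge\frac58\min\{n,\,pD\kappa b\}$.*

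*Proof* By Lemma 3.3, choose unit vectors $g_1,\dots,g_\kappa\in\mathbb R^p$ and $w_1,\dots,w_b\in\mathbb R^\kappa$. Within each family, the sum and the difference of any two distinct members have norm at least $1$.

• *The uncertainty set.* Identify the words $\alpha=(\alpha_1,\dots,\alpha_\ell)$, $1\le\alpha_i\le q_i$, with the elements of $\mathbb Z_p$, in any way. Let $J$ consist of the quadruples $j=(\alpha,\beta,\gamma,\delta)$ with
$$\alpha,\beta\in\mathbb Z_p,\quad \beta-\alpha\in\{1,\dots,D\},\quad 1\le\gamma\le\kappa,\quad 1\le\delta\le b .$$
Thus $|J|=pD\kappa b$. The parameter is $u=((a_i)_{i\le\ell},(a_i')_{i\le\ell},c,w)$, where $a_i,a_i'\in\mathbb R^{q_i}$ and $c,w\in\mathbb R^\kappa$. Its dimension is at most $k$. Put
$$u_j:=((e_{\alpha_i})_i,(e_{\beta_i})_i,e_\gamma,w_\delta),\qquad V:=\{\pm u_j:j\in J\},$$
with $\iota(u_j)=j$ and $\iota(-u_j)=*$. We abbreviate $g(c)=\sum_\gamma c_\gamma g_\gamma$.

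• *The pencils.* They act on vectors $\xi=(\xi^1,\dots,\xi^b)$ with blocks
$$\xi^t=(r^t,(y_i^t)_{i\le\ell},(\tilde y_i^t)_{i\le\ell},z^t),$$
where $r^t\in\mathbb R$, $z^t\in\mathbb R^p$, and $y_i^t,\tilde y_i^t\in\mathbb R^{q_1}\otimes\dots\otimes\mathbb R^{q_i}$. Since $\sum_iq_1\cdots q_i<2p$, the total dimension is at most $5pb\le m$.

With $y_0^t=\tilde y_0^t=r^t$, consider the expression
$$\sum_{t=1}^b\Big(\sum_{i=1}^\ell|y_i^t-y_{i-1}^t\otimes a_i|^2+\sum_{i=1}^\ell|\tilde y_i^t-\tilde y_{i-1}^t\otimes a_i'|^2+|z^t-r^tg(c)|^2+|w_t-w|^2|\xi^t|^2\Big).\tag{10}$$
Expand the squares, and replace $|a_i|^2$, $|a_i'|^2$, $|g(c)|^2$ and $|w|^2$ by $1$. The result is affine in $u$, and we take it as $Q(u)[\xi]$. It coincides with (10) on $V$, where all these vectors have norm one. In particular,
$$Q\in K_V,\qquad Q(0)\preceq5I,\qquad Q(-u_j)\succeq I.\tag{11}$$
Let $\mathbf y=(y_\ell^t)_t$ and $\tilde{\mathbf y}=(\tilde y_\ell^t)_t$, with coordinates indexed by the pairs $(t,\alpha)$. Define
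$$R[\xi]=\sum_t(r^t)^2,\qquad E_j(u)[\xi]=c_\gamma\,\mathbf y_{\delta,\alpha}\,\tilde{\mathbf y}_{\delta,\beta}.$$

• *Condition (c).* Let $\psi_j$ vanish outside the block $\delta$. In that block, let its components be
$$r=1,\qquad y_i=e_{\alpha_1}\otimes\dots\otimes e_{\alpha_i},\qquad \tilde y_i=e_{\beta_1}\otimes\dots\otimes e_{\beta_i},\qquad z=g_\gamma .$$
Then $|\psi_j|^2=2\ell+2\le4\ell$, and (c) holds.

• *Two estimates.* Fix $j$ and $\xi$, and put $r=r^\delta$. For $t\ne\delta$, the $t$-th summand of (10) at $u_j$ is at least $|\xi^t|^2$. In the block $\delta$, telescoping and the Cauchy–Schwarz inequality give
$$|y_i^\delta-r\,e_{\alpha_1}\otimes\dots\otimes e_{\alpha_i}|^2\le\ell\sum_{h=1}^\ell|y_h^\delta-y_{h-1}^\delta\otimes e_{\alpha_h}|^2,$$
and similarly for $\tilde y_i^\delta$. Consequently,
$$|\xi-r\psi_j|^2\le\ell^2Q(u_j)[\xi],\tag{12}$$
$$|\mathbf y-re_{\delta,\alpha}|^2+|\tilde{\mathbf y}-re_{\delta,\beta}|^2+|z^\delta-rg_\gamma|^2\le\ell\,Q(u_j)[\xi].\tag{13}$$

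• *Condition (a).* By (11), we only need to bound $\Sigma=(Q(u_j)+Q(u_{j'}))[\xi]$ from below for $j\ne j'$. If $\delta\ne\delta'$, the last terms of (10) give $\Sigma\ge|\xi|^2$. If $\delta=\delta'$, then (13), applied to both indices, gives
$$r^2\big(|e_\alpha-e_{\alpha'}|^2+|e_\beta-e_{\beta'}|^2+|g_\gamma-g_{\gamma'}|^2\big)\le2\ell\Sigma .$$
The bracket is at least $1$. By (12), $|\xi|^2\le8\ell r^2+2\ell^2\Sigma\le18\ell^2\Sigma$.

• *Condition (b).* For $L\subset J$, we have
$$\sum_{i\in L}E_i(\pm u_j)[\xi]=\pm\,\mathbf y^\top M\tilde{\mathbf y},$$
where $M$ is a $0$–$1$ matrix with at most $D$ ones in each row and column. Its entry in position $((\delta,\alpha),(\delta,\beta))$ is $1_L(j)$. At $u_j$, condition (b) follows from Lemma 3.4 and (13). At $-u_j$, it follows from $\|M\|\le D$ and (11).

Proposition 5.1, applied with $\min\{n,|J|\}$ variables, completes the proof. □

**Theorem 5.1 (Scenario complexity)** *Let $m,k\ge2$ satisfy $\min\{m,k\}\ge256\ln(mk)$, and let $0<\varepsilon\le1/5000$. Put $\mu=\min\{m,1/\varepsilon\}$, and let $\lambda$ be the least positive integer with $(k/(16\lambda))^\lambda\ge\mu$. Then $\lambda\le\lceil\log_2\mu\rceil$ and, for every $n\le\infty$,*
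$$10^{-7}\min\Big\{n,\frac{mk}{\lambda^3\varepsilon},m^2k\Big\}\le N(n,m,k,\varepsilon)\le18\min\Big\{n,\frac{mk}{\varepsilon},m^2k\Big\}.$$
*If, in addition, $\mu\le k^\theta$ for some $\theta\ge1$, then*
$$N(n,m,k,\varepsilon)\asymp\min\{n,\ mk/\varepsilon,\ m^2k\},$$
*with constants depending only on $\theta$.*

*Proof* The upper bound is (7). The hypotheses give $\lceil\log_2\mu\rceil\le3\ln m\le k/32$. Hence $\lceil\log_2\mu\rceil$ satisfies the inequality that defines $\lambda$, which proves the bound on $\lambda$.

Put
$$D:=\max\Big\{1,\Big\lfloor\min\Big\{\frac m{10},\frac1{5000\lambda^3\varepsilon}\Big\}\Big\rfloor\Big\}.$$
Let $p=2^h$ be the least power of two with $p\ge\max\{D,16\ln k\}$. Then $p\le m/5$. Set
$$b:=\lfloor m/(5p)\rfloor\ge m/(10p),\qquad \kappa:=\lfloor k/4\rfloor\ge k/8 .$$
The first four conditions in (9) hold. It remains to factor $p$ so that $\sum_iq_i\le k/4$ and $5000\ell^3D\varepsilon\le1$.

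If $D\le16\ln k$, then $p\le32\ln k\le k/8$. We take $\ell=1$ and $q_1=p$.

Otherwise, $p\le2D\le2\mu\le(k/(8\lambda))^\lambda$. We take $\ell=\min\{\lambda,h\}$, and write $h$ as a sum of $\ell$ positive integers $h_i\le\lceil h/\lambda\rceil$. The numbers $q_i=2^{h_i}$ satisfy $\sum_iq_i\le2\lambda p^{1/\lambda}\le k/4$.

In both cases $5000\ell^3D\varepsilon\le1$, so Proposition 5.3 gives
$$N(n,m,k,\varepsilon)\ge\tfrac58\min\{n,\,Dmk/80\}.$$
The lower bound follows from $D\ge\frac12\min\{m/10,\,1/(5000\lambda^3\varepsilon)\}$.

Finally, suppose that $\mu\le k^\theta$. If $k\ge(16\lceil2\theta\rceil)^2$, then $\lambda\le\lceil2\theta\rceil$. For smaller $k$, the inequality $\lambda\le\lceil\theta\log_2k\rceil$ also bounds $\lambda$ in terms of $\theta$. □

Some restriction on the relative size of $m$ and $k$ is necessary. For fixed $k$ and $\varepsilon$, the vertices of a polytope lying between $U$ and $(1+\varepsilon)U$ satisfy (1) for every $m$, and their number can be bounded in terms of $k$ and $\varepsilon$ alone [9].

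## 6 The General Uncertain Problem

As in [1], consider now an arbitrary index set $T$ and constraints
$$G_t(x,u_t)\succeq0,\qquad \forall t\in T,\ \forall u_t\in U_t .$$
Each $G_t$ is as in Section 2 and has order at most $m$. Each $U_t\subset\mathbb R^k$ satisfies (3), with a common $\sigma$. We denote the robust counterpart by $(RP)$, and the one with the sets $(1+\varepsilon)U_t$ by $(RP_\varepsilon)$.

The *classical dual* $(RD^C)$ maximizes
$$\inf_{x\in X}\Big\{f(x)-\sum_{t\in T}\Lambda_t(G_t(x,\cdot))\Big\}$$
over all families of multipliers $\Lambda_t$ on $U_t$ with finitely many non-zero members. The *optimistic dual with $N$ scenarios*, $(RD^O_{N,\varepsilon})$, maximizes
$$\inf_{x\in X}\Big\{f(x)-\sum_{i=1}^N\sum_{t\in T}\langle Y_{i,t},G_t(x,s_{i,t})\rangle\Big\}$$
over $s_1,\dots,s_N\in\prod_t(1+\varepsilon)U_t$ and finitely supported families $Y_{i,t}\succeq0$. For $N=1$ and $\varepsilon=0$, this is the usual optimistic dual.

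**Corollary 6.1** *Let $N_0$ be given by (4).*

*(a) For arbitrary $T$, every Lagrangian of $(RD^C)$ is a Lagrangian of $(RD^O_{N_0,\varepsilon})$. Hence*
$$\sup(RD^C)\le\sup(RD^O_{N_0,\varepsilon})\le\inf(RP_\varepsilon).$$

*(b) If $T$ is finite, there are $N_0$ scenarios in $\prod_t(1+\varepsilon)U_t$ which together define a problem with value at least $\inf(RP)$.*

*Proof* (a) Apply Proposition 4.2 to each non-zero $\Lambda_t$. Including the origin, it uses at most $N_0$ points. Complete each list with the origin and zero matrices. The second inequality is weak duality.

(b) Apply Theorem 4.2 to one constraint at a time, adding to $f$ the indicator function of the convex set defined by the other current constraints. No step decreases the optimal value. Complete the resulting lists with the origin. □

Proposition 4.1 needs no convexity of $U$. This yields a bound in which the uncertainty set is not enlarged.

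**Corollary 6.2** *Let $U\subset\mathbb R^k$ be any non-empty compact set, and let $v=\inf(P_U)$ be finite. Assume that, for some $\bar x\in\operatorname{dom}f$ and $\alpha,\beta>0$,*
$$G(\bar x,u)\succeq\alpha I\quad\text{and}\quad G(x,u)\preceq\beta I,\qquad\forall u\in U,\ \forall x\in\operatorname{dom}f .$$
*Then, for each integer $d\ge2$, there is $S\subset U$ with $|S|\le dm(k+1)$ and*
$$0\le v-\inf(P_S)\le\frac\beta\alpha\cdot\frac{f(\bar x)-v}{d-1}.$$

*Proof* The map $x\mapsto G(x,\cdot)$ is concave with respect to $K_U$, and $G(\bar x,\cdot)$ is an interior point of this cone. The Lagrange multiplier theorem [16, Section 8.3] and Lemma 3.1 give a multiplier $\Lambda$ on $U$ such that
$$f(x)\ge v+\Lambda(G(x,\cdot)),\qquad\forall x\in\operatorname{dom}f .$$
Taking $x=\bar x$ shows that its mass satisfies $\operatorname{tr}Z\le(f(\bar x)-v)/\alpha$.

Let $S$ be the set of points in (2). If $x\in\operatorname{dom}f$ is feasible for $(P_S)$, then
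$$\Lambda(G(x,\cdot))\ge-\beta\sum_j\operatorname{tr}Y_j^-\ge-\frac{\beta\operatorname{tr}Z}{d-1},$$
and the conclusion follows. □

Corollary 6.2 covers polynomial dependence on a parameter ranging over a compact set. One takes for $U$ the image of that set under the $k$ non-constant monomials involved.

## 7 Conclusions

For a scalar constraint with affine uncertainty in a compact convex set, one scenario carries the robust value under a Slater condition. For a matrix inequality with a symmetric uncertainty set enlarged by $1+\varepsilon$, $0<\varepsilon\le1$, we have obtained the following:

– At most $18\min\{n,\,mk/\varepsilon,\,m^2k\}$ scenarios suffice, without any closedness or Slater condition.

– In the range of Theorem 5.1, this order is optimal when $\min\{m,1/\varepsilon\}$ is polynomially bounded in $k$. Otherwise it is optimal up to a factor $O(\log^3(1/\varepsilon))$.

These are existence results: the scenarios depend on the problem, and we do not claim that they can be found efficiently. The lower bounds use polytopes, so the exact order for ellipsoids and boxes is not determined here. Nor do we know whether the factor $\lambda^3$ in Theorem 5.1 can be removed.
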